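# Beyond Medoids: Tight Coreset Bounds for Lipschitz GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many graphs must be kept so that training any Lipschitz graph neural network (GNN) on them is almost as good as training on the whole dataset? Jain, Jegelka, Karmarkar, Ruiz and Vitercik keep $k$ medoids and bound the excess loss by their clustering cost in the Tree Mover's Distance (TMD). We show that this bound can be multiplied by any $\varepsilon>0$, still without access to the labels or the model. For $n$ graphs with at most $N$ nodes and $p$-dimensional features, and GNNs of fixed depth with Euclidean Lipschitz layers of arbitrary width, it suffices to keep
$$k\log n\cdot\exp\big(O((p+\log N)/\varepsilon^2)\big)$$
graphs. We prove a lower bound that matches up to the constant in the exponent. For fixed $p$ and $\varepsilon$ the last factor is polynomial in $N$, whereas adding medoids can require $\exp(\Omega(N))$ graphs for the same gain. We also improve the guarantee for node subsampling by a factor $\varepsilon$, using weighted subgraphs that are larger by a factor polylogarithmic in $N$.

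## 1 Introduction

Graph datasets are expensive to label, store and train on. A *coreset* reduces these costs by replacing the dataset with a small weighted sample. It is most useful when it is *label-agnostic*, meaning that it is built before annotation, and *model-agnostic*, meaning that one sample serves every GNN we might later train.

Jain et al. [1] gave the first guarantees of this kind for graph classification. Their main result bounds the excess loss from training on $k$ medoids by $2cF$. Here $c$ is the product of the Lipschitz constants of the layers and the loss, and $F$ is the average TMD from a graph to its medoid. Three difficulties remain.

- **Slow decay of the clustering cost.** Halving $F$ can require exponentially many medoids in the number of nodes.
- **Disagreeing labels.** A medoid does not represent the graphs of its cluster that carry a different label.
- **Lost mass.** Their node subsampling bound uses the TMD from a graph to an induced subgraph. For a regular graph, a small induced subgraph is almost as far away as the empty graph.

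This raises a question: *can a label-agnostic, model-agnostic coreset have error much smaller than the TMD cost, and how large must it be?* Stability with respect to TMD is not enough to avoid exponential size (Theorem 3.6). We answer the question by using the layered Euclidean structure of the network.

### 1.1 Our Contributions

**Graph subsampling.** For every dataset and every choice of medoids, sampling around the medoids replaces $2cF$ by $\varepsilon cF$ (Theorem 3.3 and Corollary 3.4). The sample size does not depend on the width or the number of parameters. Labels may be arbitrary, and their contribution to the error also tends to zero.

**Lower bounds.** At fixed depth, our sample size is optimal in $k,n,N,p$ and $\varepsilon$ simultaneously, up to the constant in the exponent (Theorem 3.5). At equal budgets, the excess loss of optimal medoids can exceed ours by a factor $\Omega(\sqrt{N/\log N})$ (Theorem 3.6).

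**Node subsampling.** Every induced subgraph $G[S]$ extends to a weighted subgraph whose error is governed by $\varepsilon\cdot\mathrm{TMD}(G,G[S])$. For fixed depth, feature dimension and $\varepsilon$, it has $(|S|+1)\,\mathrm{polylog}(N)$ nodes (Theorem 4.1).

**Technical approach.** Both upper bounds follow from a width-free Rademacher bound for *differences* of GNN embeddings. We merge the networks that best fit the $2^m$ sign patterns on a sample into one very wide network. It then suffices to bound the Gaussian width of the embeddings of a single network.

### 1.2 Related Work

**Coreset construction.** Uniform sampling from distance rings around cluster centers is due to Chen [3]. The guarantee closest in form to ours is that of Axiotis et al. [4]. They estimate a Hölder loss to within $\varepsilon$ times the sum of the loss and a clustering cost, using $O(\varepsilon^{-2})$ samples. Their result concerns one fixed loss function, which the sampler queries at the centers. Ours holds for all networks at once and makes no queries.

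**Generalization of GNNs.** Uniform bounds for Lipschitz GNNs have been obtained by covering spaces of graphs in the cut distance or in tree-based distances [5, 6, 7, 8]. We do not cover the space of graphs, and our error scales with the distance to the medoids.

**Sampling within a graph.** Neighbor sampling was introduced by Hamilton et al. [9] and analyzed for a given model by Sato et al. [10]. Levie [5] proves a uniform $O(1/\sqrt{\log k})$ bound for $k$ sampled nodes when aggregation is divided by the number of nodes, a scaling suited to dense graphs. Levin and Chandrasekaran [11] give sketching rates on compact input families closed under sampling. Those rates are independent of $N$ and measure absolute error. Our bound treats unnormalized aggregation on any graph and is relative to $\mathrm{TMD}(G,G[S])$.

**Width-free complexity bounds.** Peeling layers inside an exponential moment is an idea of Golowich et al. [12], with a Gaussian version by Barron and Klusowski [13]. Our Lemma A.2 is a variant of Fernique's comparison inequality, proved by the interpolation method used by Chatterjee [14]. Magen and Shamir [15] found sample complexity exponential in $\varepsilon^{-2}$ for Lipschitz functions of a Frobenius-bounded linear map.

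## 2 Notation and Background

**Notation.** Graphs $G=(V,E,f)$ are simple and undirected, with at most $N\ge2$ nodes, features $f^v\in\mathbb R^p$, and neighborhoods $\mathcal N(v)$. A dataset is a list $X=(G_1,\dots,G_n)$ of nonempty graphs with labels $y_i\in[q]$. Norms are Euclidean unless stated otherwise. We write $g$ for a standard Gaussian vector and $\sigma_i$ for independent uniform signs.

We measure the features by
$$\omega=\mathbb E\max_{f\ne f'}\Big\langle g,\frac{f-f'}{\|f-f'\|}\Big\rangle,$$
where $f,f'$ range over $0$ and the feature vectors in the data (put $\omega=0$ if all features vanish). Always $\omega^2\le p$. If there are only $s$ distinct feature vectors, as with one-hot features, then $\omega^2\le4\ln(s+1)$.

**Message-passing GNNs.** As in [1], we work with Graph Isomorphism Networks (GINs). Fix $L\ge2$ and $\eta>0$. Starting from $z^{(0)}_v=f^v$, put
$$z_v^{(\ell)}=\phi^{(\ell)}\Big(z_v^{(\ell-1)}+\eta\sum_{u\in\mathcal N(v)}z_u^{(\ell-1)}\Big)\quad(1\le\ell<L),\qquad h(G)=\phi^{(L)}\Big(\sum_{v\in V}z_v^{(L-1)}\Big).$$
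Each $\phi^{(\ell)}$ is an arbitrary $\Phi_\ell$-Lipschitz map between spaces of arbitrary finite dimension. We assume $\phi^{(\ell)}(0)=0$ for $\ell<L$, so that isolated nodes with zero features, which TMD cannot see, do not affect $h$.

Let $\mathcal H$ be any class of such GINs and let $\Phi=\prod_{\ell\le L}\Phi_\ell$. A GIN is *normalized* if all its layers are 1-Lipschitz. Rescaling the layers writes every $h\in\mathcal H$ as $\Phi$ times a normalized GIN. The loss $\mathcal L(\cdot\,;y)$ is $M$-Lipschitz for each $y$, and we set
$$c=M\Phi,\qquad R(h)=\frac1n\sum_i\mathcal L(h(G_i);y_i).$$
The letter $C$ and the $O(\cdot)$ notation hide constants that depend only on $\eta$, unless other parameters are declared fixed.

**Tree Mover's Distance.** The *blank* $\bot$ is an isolated node with feature $0$. For a cost $D$ on pairs of nodes, $\mathrm{OT}_D(U,U')$ is the least cost of a perfect matching between $U$ and $U'$ after the smaller set is padded with blanks. For a nonnegative sequence $\alpha=(\alpha_0,\dots,\alpha_j)$, let
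$$T_\alpha(u,a)=\alpha_0\|f^u-f^a\|+\mathrm{OT}_{T_{(\alpha_1,\dots,\alpha_j)}}(\mathcal N(u),\mathcal N(a)),\qquad T_{()}=0.$$

**Definition 2.1 (TMD [2]).** With $\beta^j=\big(\binom jt\eta^t\big)_{t=0}^j$, let $\mathrm{TMD}(G,A)=\mathrm{OT}_{T_{\beta^{L-1}}}(V(G),V(A))$. The *tree norm* is $\|G\|_{\rm TN}=\mathrm{TMD}(G,\emptyset)$.

This is the depth-$L$ TMD with the Pascal weights used in [1, 2]. Chuang and Jegelka [2, Theorem 8] proved the following bound, which Lemma A.1 also recovers:
$$\|h(G)-h(A)\|\le\Phi\cdot\mathrm{TMD}(G,A).\tag{1}$$

## 3 Graph Subsampling

We first recall the guarantee that we improve. Full proofs for this section are in Appendices A.1 and A.2.

**Definition 3.1 (Medoid cost and label disagreement).** Let $\mathcal I\subseteq[n]$ be any set of $k$ medoids. Let $\kappa(i)\in\mathcal I$ index a medoid nearest to $G_i$, and let $d_i=\mathrm{TMD}(G_i,G_{\kappa(i)})$. Put
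$$F=\frac1n\sum_i d_i,\qquad \nu=\frac{|\{i:y_i\ne y_{\kappa(i)}\}|}{n},\qquad b=\sup_{h\in\mathcal H,\ j\in\mathcal I,\ y,y'}|\mathcal L(h(G_j);y)-\mathcal L(h(G_j);y')|.$$
Terms containing $b$ are read as zero when $\nu=0$.

**Theorem 3.2 ([1, Corollary 3.4], with a label term added).** *If $\hat h\in\mathcal H$ minimizes the loss on the medoids weighted by cluster size, then $R(\hat h)\le\inf_{\mathcal H}R+2cF+2b\nu$.*

Indeed, by (1), the losses on $G_i$ and on its medoid differ by at most $cd_i+b\mathbf 1[y_i\ne y_{\kappa(i)}]$. The statement in [1] omits $2b\nu$, but some label term is necessary. Take three copies of one graph with labels $0,1,1$, the first copy as medoid, constant predictors, and loss $|z-y|$. Then $F=0$ and the excess loss is $1/3$.

Our sampler uses only the distances $d_i$, which the medoid assignment already provides.

> **Algorithm 1: RingSample$(X,\mathcal I,m)$**
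> 1. For each $i$, let $t(i)$ be the least integer $t\ge0$ with $d_i\le2^tF$.
> 2. Partition $[n]$ into *rings* according to the pair $(\kappa(i),t(i))$.
> 3. From each nonempty ring $\mathcal C$, draw $m$ indices uniformly and independently. Give each draw weight $|\mathcal C|/(nm)$.

Let $\hat R(h)$ be the weighted loss on the sample. It requires only the labels of the sampled graphs.

**Theorem 3.3 (Main theorem).** *For every labeled dataset, every set of $k$ medoids and every $m\ge2$, Algorithm 1 keeps at most $k(\lceil\log_2n\rceil+1)m$ graphs, and*
$$\mathbb E\sup_{h\in\mathcal H}|\hat R(h)-R(h)|\le\varepsilon_m\,cF+b\min\Big\{2\nu,\sqrt{q\nu/m}\Big\},\tag{2}$$
*where*
$$\varepsilon_m=\min\Bigg\{2,\ C\sqrt{\frac{\omega^2+\ln q+L\ln(LN)}{\ln m}}\Bigg\}.$$
*With probability at least $1-\delta$, the supremum exceeds its mean by at most $(6cF+b)\sqrt{\ln(1/\delta)/(2m)}$.*

*Proof sketch.* Within a ring, subtract the loss of the medoid's prediction. This loss contributes error only through the label frequencies. The remainder is a Lipschitz function of $h(G_i)-h(G_{\kappa(i)})$. After rescaling, that difference is computed by alternating fixed averages with a limited number of 1-Lipschitz maps. Such computations have small Gaussian width in every dimension and are closed under direct sums. Together these two facts bound their Rademacher complexity. ∎

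**Corollary 3.4.** *If $\hat h\in\mathcal H$ minimizes $\hat R$, then $\mathbb E R(\hat h)-\inf_{\mathcal H}R$ is at most the right side of (2). In particular, for $\varepsilon\in(0,1]$, a sample of*
$$k\log(2n)\cdot\exp\Big(O\Big(\frac{\omega^2+\ln q+L\ln(LN)}{\varepsilon^2}\Big)\Big)$$
*graphs gives expected excess loss at most $\varepsilon(cF+b\sqrt\nu)$.*

Each term of (2) is at most the corresponding term of Theorem 3.2, and both tend to zero as $m$ grows. For fixed $L,q,\varepsilon$, the number of samples per ring is polynomial in $N$ whenever $p=O(\log N)$ or there are only $\mathrm{poly}(N)$ distinct features.

**Optimality.** The next two theorems use a single label, the loss $|z|$, and normalized GINs with scalar output. Thus $c=1$ and $\nu=0$.

**Theorem 3.5.** *There is an absolute constant $c_0>0$ with the following property. Let $k,p\ge1$, $L\ge2$ and $N^{-1/4}\le\varepsilon\le1/12$. There are datasets of arbitrarily large size $n$, with $k$ medoids of cost $F>0$, such that for every weighted selection of at most*
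$$\tfrac18\,k\log_2n\cdot\exp\big(c_0(p+\ln N)/\varepsilon^2\big)$$
*graphs, some normalized GIN $\hat h$ has zero loss on the selection and $R(\hat h)\ge\inf R+\varepsilon F$.*

For fixed $L$ and $q$, this matches Corollary 3.4 up to the constant in the exponent, among guarantees that apply to every minimizer.

**More medoids, and other norms.** One could instead spend the larger budget on more medoids. This can fail, and the same example shows why the choice of norm matters.

**Theorem 3.6.** *For every $N$ there is a dataset with scalar features such that the following hold for all integers $K$ with $6\le K<e^{N/512}$.*

1. *Every set of at most $K$ medoids has cost at least $3N/16$.*
2. *For a certain class of two normalized GINs, training on any optimal set of $K$ medoids gives excess loss $N/8$.*
3. *Algorithm 1, started from one medoid of cost $N/4$ and limited to $K$ graphs, gives expected excess loss $O\big(N\sqrt{L\ln(LN)/\ln K}\big)$ for every class of normalized GINs.*
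4. *If the hidden layers carry the $\ell_1$ norm, then for every selection of at most $K$ graphs, some normalized GIN has zero loss on the selection and excess loss at least $3N/16$.*

For fixed $L$ and the largest allowed $K$, the ratio between items 2 and 3 is $\Omega(\sqrt{N/\log N})$. The networks in item 4 satisfy (1), so Theorem 3.3 cannot be deduced from (1) alone. If the width is bounded, however, the factor $\varepsilon$ is attainable in every norm, at a polynomial rate.

**Proposition 3.7.** *Suppose the feature space and the output space of each layer are fixed normed spaces of dimension at most $d$. If $\varepsilon\in(0,1]$ and $m\ge(q+N\ln N)(CL/\varepsilon)^{d+4}$, then (2) holds with $\varepsilon$ in place of $\varepsilon_m$.*

## 4 Node Subsampling

Jain et al. [1, Corollary 4.1] bound the excess loss from training on induced subgraphs $G_i[S_i]$ by $\frac{2c}n\sum_i\mathrm{TMD}(G_i,G_i[S_i])$. We shrink this bound by sampling the messages that the induced subgraphs discard. Proofs are in Appendix A.3.

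Write a GIN as $z_v^{(\ell)}=\phi^{(\ell)}\big(\sum_uW_\ell(v,u)z_u^{(\ell-1)}\big)$. For $\ell<L$, the matrix $W_\ell$ is the identity plus $\eta$ times the adjacency matrix. The matrix $W_L$ is a single row of ones indexed by a symbol $\star$, so that $h(G)=z^{(L)}_\star$.

A *weighted subgraph* $\tilde G$ consists of a node subset and nonnegative matrices $\tilde W_\ell$ on it that vanish wherever $W_\ell$ does. We evaluate $h(\tilde G)$ with $\tilde W_\ell$ in place of $W_\ell$. As in neighbor sampling [9], the weights may depend on the layer and the direction.

> **Algorithm 2: MessageSample$(G,S,m)$**
> 1. Compute $s_0(v)=\|f^v\|$ and $s_\ell=W_\ell s_{\ell-1}$, as in the tree norm algorithm of [1].
> 2. Treat each row $(\ell,v)$ independently. *Keep* the entry $W_\ell(v,u)$ if $u\in S$ and $v\in S\cup\{\star\}$. Let $U$ index the other nonzero entries of the row, initialize them to zero in $\tilde W_\ell$, and put $r_\ell(v)=\sum_{u\in U}W_\ell(v,u)s_{\ell-1}(u)$.
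> 3. If $r_\ell(v)>0$, draw $m$ elements of $U$ independently with probabilities
> $$\pi_u=\frac{W_\ell(v,u)s_{\ell-1}(u)}{2r_\ell(v)}+\frac1{2|U|}.$$
> Each draw of $u$ adds $W_\ell(v,u)/(m\pi_u)$ to $\tilde W_\ell(v,u)$.
> 4. Retain only the nodes on which the readout depends.

**Theorem 4.1.** *For every graph $G$, every $S\subseteq V$ and every $m\ge2$, Algorithm 2 returns a weighted subgraph $\tilde G$ with at most $(|S|+m)(m+1)^{L-1}$ nodes, and*
$$\mathbb E\sup_{h\in\mathcal H}\|h(\tilde G)-h(G)\|\le\varepsilon'_m\,\Phi\cdot\mathrm{TMD}(G,G[S]),\qquad\varepsilon_m'=CL\sqrt{\frac{\omega^2+L\ln(L\ln 2N)}{\ln m}}.$$

**Corollary 4.2.** *If $\hat h\in\mathcal H$ minimizes $\sum_i\mathcal L(h(\tilde G_i);y_i)$, then*
$$\mathbb ER(\hat h)\le\inf_{\mathcal H}R+\varepsilon'_m\cdot\frac{2c}n\sum_i\mathrm{TMD}(G_i,G_i[S_i]).$$

For fixed $L,\omega,\varepsilon$, we have $\varepsilon'_m\le\varepsilon$ for some $m=\mathrm{polylog}(N)$. Taking $S=\emptyset$, every graph has a weighted subgraph on $\mathrm{polylog}(N)$ nodes that approximates all normalized GINs to within $\varepsilon\|G\|_{\rm TN}$. By contrast, an $N$-node regular graph with unit-norm features satisfies
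$$\mathrm{TMD}(G,G[S])\ge(1-|S|/N)\,\|G\|_{\rm TN}.\tag{3}$$
On such a graph the bound of [1] needs $(1-\varepsilon)N$ nodes for the same accuracy.

## 5 Discussion

Sampling around any set of medoids reduces the TMD bound by an arbitrary factor, and we have determined the worst-case price at fixed depth. The exponents are large, so the width-free results should be read as asymptotic. We report no experiments.

Two questions remain open. When the depth grows, the exponent has $L\ln(LN)$ in our upper bound and $\ln N$ in our lower bound. We also have no lower bound matching Theorem 4.1.

## Appendix A: Omitted Proofs

A *contraction* will mean a 1-Lipschitz map that fixes $0$. We use the following standard facts.

- **Symmetrization.** For i.i.d. $\xi_i$ and a class of vector-valued functions $u$, we have $\mathbb E\sup_u\|\frac1m\sum_i u(\xi_i)-\mathbb Eu\|\le2\,\mathbb E\sup_u\|\frac1m\sum_i\sigma_iu(\xi_i)\|$.
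- **Gaussian concentration.** If $u$ is real-valued and 1-Lipschitz, then $\mathbb Ee^{\lambda u(g)}\le e^{\lambda\mathbb Eu(g)+\lambda^2/2}$.
- **Maxima.** The expected maximum of $K$ centered subgaussian variables with variance proxy $v$ is at most $\sqrt{2v\ln K}$. Also, $\mu_m:=\mathbb E\max_{i\le m}|g_i|\ge\sqrt{\ln m}/C$.
- **Kirszbraun's theorem.** A 1-Lipschitz map from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space.

### A.1 The complexity of embedding differences

Fix an *anchor* graph $A$, possibly empty. For $\ell<L$, a *pair of level $\ell$* is $e=(u,a)$, where $u$ is a node of a graph or a blank, and $a\in V(A)\cup\{\bot\}$. A pair of level $L$ is $e=(G,A)$ with $G$ nonempty.

Put $D_0(u,a)=\|f^u-f^a\|$. For $\ell\ge1$, we recursively give each pair a set of weighted *children* of level $\ell-1$.

- If $\ell<L$, the children of $(u,a)$ are $(u,a)$ itself, with weight 1, and the pairs of a fixed optimal matching for $\mathrm{OT}_{D_{\ell-1}}(\mathcal N(u),\mathcal N(a))$, each with weight $\eta$.
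- The children of $(G,A)$ are the pairs of a fixed optimal matching for $\mathrm{OT}_{D_{L-1}}(V(G),V(A))$, each with weight 1.

Write $w_{ee'}$ for these weights and put $D_\ell(e)=\sum_{e'}w_{ee'}D_{\ell-1}(e')$. None of these objects depends on the network.

For a GIN $h$, let $\Delta_\ell(u,a)=z_u^{(\ell)}-z_a^{(\ell)}$ and $\Delta_L(G,A)=h(G)-h(A)$. Let $\zeta_{\ell,a}$ be the argument of $\phi^{(\ell)}$ at $a$, where $a=A$ at level $L$. Blanks have embedding zero, so every pair $e$ of level $\ell\ge1$ with second entry $a$ satisfies
$$\Delta_\ell(e)=\phi^{(\ell)}\Big(\zeta_{\ell,a}+\sum_{e'}w_{ee'}\Delta_{\ell-1}(e')\Big)-\phi^{(\ell)}(\zeta_{\ell,a}).\tag{4}$$

**Lemma A.1.** *In any norms, normalized GINs satisfy $\|\Delta_\ell(e)\|\le D_\ell(e)$. Moreover, $D_L(G,A)\le\mathrm{TMD}(G,A)$.*

*Proof.* The first claim follows from (4) by induction.

The map $D\mapsto\mathrm{OT}_D$ is monotone, positively homogeneous and superadditive. By induction on the length of $\alpha$, so is $\alpha\mapsto T_\alpha$. Pascal's rule says $\beta^\ell=(\beta^{\ell-1},0)+\eta\,(0,\beta^{\ell-1})$. Hence
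$$T_{\beta^\ell}(u,a)\ge T_{\beta^{\ell-1}}(u,a)+\eta\,\mathrm{OT}_{T_{\beta^{\ell-1}}}(\mathcal N(u),\mathcal N(a)).$$
By induction, $D_\ell\le T_{\beta^\ell}$ for $\ell<L$. The second claim follows. ∎

For $\lambda>0$ and a finite set $Y$ in a Euclidean space, define
$$Z(Y)=\mathbb E\max_{x\in Y\cup\{0\}}e^{\lambda\langle g,x\rangle}.$$

**Lemma A.2.** *If $\psi$ is a contraction between Euclidean spaces, then $Z(\psi(Y))\le Z(Y)$.*

*Proof.* List $Y\cup\{0\}$ as $x_1,\dots,x_r$. Let $\xi_i=\langle g,x_i\rangle$ and $\xi_i'=\langle g',\psi(x_i)\rangle$, with $g'$ independent of $g$. Put $K=\mathrm{Cov}(\xi)-\mathrm{Cov}(\xi')$. Since $\psi$ is a contraction, $K_{ii}\ge0$ and $K_{ii}+K_{jj}-2K_{ij}\ge0$.

For $\tau\ge\lambda$, let $H(u)=(\sum_ie^{\tau u_i})^{\lambda/\tau}$ and $p_i=e^{\tau u_i}/\sum_je^{\tau u_j}$. Then
$$\partial_{ij}H=\lambda H\big(\tau p_i\mathbf 1[i=j]-(\tau-\lambda)p_ip_j\big),$$
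and therefore
$$\sum_{i,j}K_{ij}\partial_{ij}H=\lambda H\Big(\lambda\sum_ip_iK_{ii}+\frac{\tau-\lambda}2\sum_{i,j}p_ip_j(K_{ii}+K_{jj}-2K_{ij})\Big)\ge0.$$
Gaussian integration by parts gives
$$\frac d{dt}\mathbb EH(\sqrt t\,\xi+\sqrt{1-t}\,\xi')=\frac12\,\mathbb E\sum_{i,j}K_{ij}\partial_{ij}H\ge0.$$
Thus $\mathbb EH(\xi')\le\mathbb EH(\xi)$. Since $e^{\lambda\max u_i}\le H(u)\le r^{\lambda/\tau}e^{\lambda\max u_i}$, letting $\tau\to\infty$ proves the claim. ∎

An *averaging network* consists of:

- finite sets $E_0,\dots,E_J$, with $J\ge1$;
- inputs $x_0(e)$ of norm at most 1, for $e\in E_0$;
- nonnegative matrices $P_j\in\mathbb R^{E_j\times E_{j-1}}$ with row sums at most 1;
- type maps $t_j:E_j\to[B_j]$, for $1\le j\le J$.

A *realization* chooses a Euclidean space for each level $j\ge1$ and a contraction $\psi_{j,t}$ for each level and type. Its values are
$$x_j(e)=\psi_{j,t_j(e)}\Big(\sum_{e'}P_j(e,e')x_{j-1}(e')\Big).$$

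**Lemma A.3.** *Suppose $E_J=[m]$, and let $\omega_0=\mathbb E\max_{x\in x_0(E_0)\cup\{0\}}\langle g,x\rangle$. Then*
$$\mathbb E_\sigma\sup_{\rm realizations}\Big\|\frac1m\sum_{i=1}^m\sigma_ix_J(i)\Big\|\le\frac{\Omega}{\mu_m},\qquad\text{where }\ \Omega=\omega_0+\sqrt{2\ln\Big(2\prod_jB_j\Big)}.$$

*Proof.* **Step 1: one realization.** Let $Y_j=x_j(E_j)$. The averages formed at level $j$ lie in the convex hull of $Y_{j-1}\cup\{0\}$, so their $Z$-value is at most $Z(Y_{j-1})$. The set $Y_j$ is covered by $B_j$ images of these averages under contractions. Since $Z$ is subadditive under unions, Lemma A.2 gives $Z(Y_j)\le B_jZ(Y_{j-1})$.

By Jensen's inequality, symmetry and Gaussian concentration,
$$\exp\Big(\lambda\,\mathbb E\max_i|\langle g,x_J(i)\rangle|\Big)\le2Z(Y_J)\le2\Big(\prod_jB_j\Big)e^{\lambda\omega_0+\lambda^2/2}.$$
Optimizing $\lambda$ shows that every realization, in any dimensions, satisfies
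$$\mathbb E\max_i|\langle g,x_J(i)\rangle|\le\Omega.\tag{5}$$

**Step 2: merging realizations.** The supremum in the lemma is at most 1. For each $\sigma\in\{\pm1\}^m$, choose a realization $x^\sigma$, with maps $\psi^\sigma_{j,t}$, that comes within $\delta$ of it. By composing its last maps with a linear functional of norm one, we may assume that its output is scalar and that $\frac1m\sum_i\sigma_ix^\sigma_J(i)$ is within $\delta$ of the supremum.

On the orthogonal direct sums of the chosen spaces, define
$$\Psi_{1,t}(x)=2^{-m/2}\big(\psi^\sigma_{1,t}(x)\big)_\sigma,\qquad\Psi_{j,t}\big((u^\sigma)_\sigma\big)=2^{-m/2}\big(\psi^\sigma_{j,t}(2^{m/2}u^\sigma)\big)_\sigma\quad(j\ge2).$$
Summing squared distances over $\sigma$ shows that these maps are contractions. They form a realization of the same averaging network, with values $2^{-m/2}(x_j^\sigma(e))_\sigma$ for $j\ge1$.

The vectors $b_l=2^{-m/2}(\sigma_l)_\sigma$, for $l\in[m]$, are orthonormal. We may therefore compose the last maps with the contraction $x\mapsto(\langle x,b_l\rangle)_{l\le m}$. This gives one realization whose outputs $v_1,\dots,v_m\in\mathbb R^m$ have coordinates
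$$v_{il}=\mathbb E_\sigma[\sigma_lx_J^\sigma(i)].$$

**Step 3: extracting the diagonal.** Let $I=\arg\max_i|g_i|$. By symmetry, $\mathbb E\big[\mathbf 1[I=i]\,\mathrm{sgn}(g_i)\,g_l\big]$ equals $\mu_m/m$ if $l=i$ and zero otherwise. Applying (5) to the merged realization gives
$$\Omega\ge\mathbb E\big[\mathrm{sgn}(g_I)\langle g,v_I\rangle\big]=\frac{\mu_m}m\sum_iv_{ii}=\mu_m\,\mathbb E_\sigma\frac1m\sum_i\sigma_ix_J^\sigma(i).$$
Let $\delta\to0$. ∎

We now apply this to GINs. Put $\bar\eta=\max(\eta,1/\eta)$ and $\Lambda=2N\bar\eta$.

**Lemma A.4.** *Let the anchor have $N_0$ nodes, and let $m\ge2$. Let $e_1,\dots,e_m$ be pairs of level $\ell\le L$ from the data, and let $y_1,\dots,y_m\in[q]$. Let $r_i\ge D_\ell(e_i)$ be positive numbers with $\max r_i\le\Lambda\min r_i$. Then*
$$\mathbb E_\sigma\sup\Big\|\frac1m\sum_i\sigma_i\,\psi_{y_i}\Big(\frac{\Delta_\ell(e_i)}{r_i}\Big)\Big\|\le\gamma(N_0,q):=C\sqrt{\frac{\omega^2+\ln q+L\ln\big(L(N_0+1)\ln2N\big)}{\ln m}}.$$
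*The supremum is over all normalized GINs and all contractions $\psi_1,\dots,\psi_q$ into a common Euclidean space.*

*Proof.* Let $E_\ell=\{e_1,\dots,e_m\}$, and let $E_{j-1}$ be the set of children of pairs in $E_j$. Each child weight is at least $1/\bar\eta$. The child weights of any one pair sum to a number in $[1,\Lambda]$.

**Scales.** Put $\theta=\Lambda^{-L}\min r_i$ and $\rho_0(e)=D_0(e)+\theta$. For $j\ge1$, let $\rho_j(e)$ be the least number of the form $\theta(1+1/L)^t$, with $t\in\mathbb Z_{\ge0}$, that is at least $\sum_{e'}w_{ee'}\rho_{j-1}(e')$. By induction,
$$\theta\le\rho_j(e)\le(1+1/L)^j\big(D_j(e)+\theta\Lambda^j\big).$$
In particular, $\rho_\ell(e_i)\le6r_i$. A child $e'$ of $e$ has $\rho_{j-1}(e')\le\bar\eta\rho_j(e)$. Hence all scales lie in $[\theta,6\Lambda^{2L+1}\theta]$, and each $\rho_j$ with $j\ge1$ takes $O(L^2\ln\Lambda)$ values.

**The network.** Take inputs $x_0(e)=\Delta_0(e)/\rho_0(e)$. These do not depend on the GIN, have norm at most 1, and satisfy $\omega_0\le\omega$. For $1\le j\le\ell$, put
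$$P_j(e,e')=w_{ee'}\rho_{j-1}(e')/\rho_j(e).$$
The row sums are at most 1. The type of $e$ is $(a,\rho_j(e))$, where $a$ is the second entry of $e$. There are at most $B=O((N_0+1)L^2\ln\Lambda)$ types per level.

Add a last level $J=\ell+1$ with $E_J=[m]$. Index $i$ has type $y_i$ and one nonzero entry, $P_J(i,e_i)=\rho_\ell(e_i)/(6r_i)\le1$.

**Realizations.** Given a normalized GIN and $\psi_1,\dots,\psi_q$, use the contractions
$$\psi_{j,(a,\rho)}(x)=\frac{\phi^{(j)}(\zeta_{j,a}+\rho x)-\phi^{(j)}(\zeta_{j,a})}\rho,\qquad\psi_{J,y}(x)=\frac{\psi_y(6x)}6.$$
By (4), $x_j(e)=\Delta_j(e)/\rho_j(e)$ for $j\le\ell$. Hence $6x_J(i)=\psi_{y_i}(\Delta_\ell(e_i)/r_i)$. Lemma A.3 bounds the expected supremum by $6\big(\omega+\sqrt{2\ln(2qB^L)}\big)/\mu_m$, which has the stated form. ∎

### A.2 Omitted proofs from Section 3

**Proof of Theorem 3.3.** Since $d_i\le nF$, we have $t(i)\le\lceil\log_2n\rceil$. This gives the size bound.

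A ring $\mathcal C$ with index $t$ has radius $r_{\mathcal C}=2^tF$, and $d_i\le r_{\mathcal C}\le F+2d_i$ for each $i\in\mathcal C$. Hence
$$\sum_{\mathcal C}\frac{|\mathcal C|}nr_{\mathcal C}\le3F.\tag{6}$$
Fix a ring, with radius $r$ and medoid $A$ of label $y_A$. Write
$$\mathcal L(h(G_i);y_i)=u_h(i)+\mathcal L(h(A);y_i).$$
For each of the two terms, we bound the expected supremum over $h$ of the absolute difference between its sample mean and its ring mean.

*First term.* By (1), $|u_h(i)|\le cd_i$. Thus the term vanishes if $r=0$, and its total contribution over all rings is at most $2cF$. For $r>0$, define the contractions
$$\psi_y(x)=\frac{\mathcal L(h(A)+\Phi rx;y)-\mathcal L(h(A);y)}{cr}.$$
Then $u_h(i)=cr\,\psi_{y_i}(\Delta_L(G_i,A)/r)$, where $\Delta_L$ refers to the normalized GIN $h/\Phi$. Lemma A.1 gives $D_L(G_i,A)\le r$.

Symmetrize, and apply Lemma A.4 conditionally on the sample with all $r_i=r$. The expected supremum is at most $2cr\gamma(N,q)$. By (6), the total contribution is at most $6\gamma(N,q)\,cF$. Together with the bound $2cF$, this gives $\varepsilon_mcF$.

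*Second term.* Let $\pi_y$ and $\hat\pi_y$ be the frequencies of label $y$ in the ring and in its sample. Both sum to one, so we may subtract $\mathcal L(h(A);y_A)$ from every loss. The deviation is then at most $b\sum_{y\ne y_A}|\hat\pi_y-\pi_y|$ for every $h$.

We have $\mathbb E|\hat\pi_y-\pi_y|\le\min\{2\pi_y,\sqrt{\pi_y/m}\}$. Put $\nu_{\mathcal C}=1-\pi_{y_A}$. By Cauchy–Schwarz, the expected supremum is at most $b\min\{2\nu_{\mathcal C},\sqrt{q\nu_{\mathcal C}/m}\}$. This expression is concave in $\nu_{\mathcal C}$, and $\sum_{\mathcal C}\frac{|\mathcal C|}n\nu_{\mathcal C}=\nu$. Summing over rings proves (2).

*Concentration.* Changing one draw in $\mathcal C$ changes the supremum by at most $\frac{|\mathcal C|}{nm}(2cr_{\mathcal C}+b)$. By (6), the squares of these numbers, over all draws, sum to at most $(6cF+b)^2/m$. McDiarmid's inequality gives the last claim. ∎

**Proof of Corollary 3.4.** For each fixed $h$, we have $R(\hat h)\le\hat R(h)+\sup_{\mathcal H}|\hat R-R|$ and $\mathbb E\hat R(h)=R(h)$. This proves the first claim. For the second, take $m=\lceil\exp(C(\omega^2+\ln q+L\ln(LN))/\varepsilon^2)\rceil$ with $C$ large enough. Then $\varepsilon_m\le\varepsilon$ and $q/m\le\varepsilon^2$. ∎

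**Proof of Theorem 3.5.** Let $U$ be a maximal subset of the unit sphere of $\mathbb R^p$ with pairwise distances at least 1. The caps $\{x:\langle x,u\rangle\ge1/2\}$, for $u\in U$, cover the sphere. Each has normalized measure at most $e^{-p/8}$ by the standard cap bound, so $|U|\ge e^{p/8}$. Put
$$s=\lfloor1/(144\varepsilon^2)\rfloor,\qquad Q=\lfloor N/s\rfloor\,|U|,\qquad\Gamma=(Q/4)^{s/2}.$$
Then $1/(288\varepsilon^2)\le s\le\sqrt N/144$ and $Q/4\ge\sqrt Ne^{p/8}$. Hence $\Gamma\ge\exp(c_0(p+\ln N)/\varepsilon^2)$ with $c_0=1/4608$. Fix any integer $T\ge\log_2(kQ^s)$.

*The dataset.* Choose points $o_{j,v}\in\mathbb R^p$, for $j\in[k]$ and $v\in[N]$, at distance at least $2^{T+2}$ from each other and from $0$. The medoid $A_j$ is the edgeless graph with features $o_{j,1},\dots,o_{j,N}$.

Fix $s$ disjoint blocks of $\lfloor N/s\rfloor$ nodes. A *word* chooses, in each block, one node $v$ and one direction $u\in U$. There are $Q^s$ words. For $j\in[k]$, $t\in[T]$ and a word, form a graph from $A_j$ by moving each chosen feature to $o_{j,v}+2^tu$. Include $2^{T-t}$ copies of this graph in *group* $(j,t)$. Also include each $A_j$ once.

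Then $n\le kQ^s2^T\le4^T$, so $T\ge\frac12\log_2n$. A graph in group $(j,t)$ has positive TMD from every medoid and is within $s2^t$ of $A_j$. Therefore
$$0<nF\le kTQ^s2^Ts.\tag{7}$$

*The embedding.* Take orthonormal vectors $b_{j,t,v,u}$. Map $0$ and each $o_{j,v}$ to $0$, and map $o_{j,v}+2^tu$ to $2^tb_{j,t,v,u}/3$. A moved point of scale $t$ is at distance at least $2^{t-1}$ from every other listed point. Since $\sqrt2/3<1/2$, the map is 1-Lipschitz. Extend it to $\phi^{(1)}$ by Kirszbraun's theorem, and let the other message-passing layers be identities.

Write $\Xi(G)=\sum_vz_v^{(L-1)}$. For $G$ in group $(j,t)$, this vector has norm $2^t\sqrt s/3$ and is orthogonal to $\Xi(G')$ for every $G'$ outside the group. Within the group, words that differ in at least $s/2$ blocks have images at distance at least $2^t\sqrt s/3$.

*The minimizer.* A selection of the stated size has at most $kT\Gamma/4$ graphs, and we may assume it is nonempty. Let $\phi^{(L)}$ be the distance to the set of their images under $\Xi$. The resulting normalized GIN $\hat h$ vanishes on the selection.

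At least $kT/2$ groups contain at most $\Gamma/2$ selected graphs. At most $2^sQ^{s/2}=Q^s/\Gamma$ words differ from a given word in fewer than $s/2$ blocks. So in each such group, at least half the words have loss at least $2^t\sqrt s/3$. Counting copies and using (7),
$$nR(\hat h)\ge\frac{kT}2\cdot\frac{Q^s}2\cdot\frac{2^T\sqrt s}3\ge\frac{nF}{12\sqrt s}\ge\varepsilon nF.$$
The zero network has loss zero, which completes the proof. ∎

**Proof of Theorem 3.6.** For $\xi\in\{0,1\}^N$, write $|\xi|$ for its Hamming weight, and let $G_\xi$ be the edgeless graph with features $f^v=4v+\xi_v$. Include $3^{N-|\xi|}$ copies of $G_\xi$. A uniformly random graph then has independent Bernoulli$(1/4)$ coordinates.

The TMD between $G_\xi$ and $G_{\xi'}$ is their Hamming distance. Indeed, each differing node costs at least 1 in any matching, and the identity matching attains this. In particular, the single medoid $G_0$ has cost $N/4$.

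Take any set of at most $K$ medoids, and let $\kappa\in\{0,1\}^N$ be the medoid assigned to $\xi$. Then
$$\|\xi-\kappa\|_1=|\xi|+\tfrac12|\kappa|-2\sum_v\kappa_v(\xi_v-\tfrac14).$$
For each fixed medoid, the last sum is centered and subgaussian with variance proxy $N/4$. Bounding it by its maximum over the medoids gives
$$F\ge\frac N4+\frac12\mathbb E|\kappa|-\sqrt{2N\ln K}>\frac{3N}{16}+\frac12\mathbb E|\kappa|.\tag{8}$$
This proves item 1.

For item 2, optimal medoids have $F\le N/4$, so (8) gives $\mathbb E|\kappa|<N/8$. Consider the normalized GINs $h_1(G)=\sum_vf^v-2N(N+1)$ and $h_2\equiv N/8$. Since $h_1(G_\xi)=|\xi|$, the weighted medoid loss strictly prefers $h_1$. But $R(h_1)-R(h_2)=N/8$.

For item 3, the medoid $G_0$ yields at most three rings. Apply Corollary 3.4 with $m=\lfloor K/3\rfloor$.

For item 4, let $\phi^{(1)}(x)=\big(\max\{0,1-|x-4v-1|\}\big)_{v\le N}$. Its coordinates have disjoint supports, so it is a contraction into $\ell_1$. With identity maps in the other message-passing layers, the pooled embedding of $G_\xi$ is $\xi$. Let the readout be the $\ell_1$ distance to the selected vectors. This network vanishes on the selection and has average loss at least $3N/16$ by item 1. The zero network has loss zero. ∎

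**Proof of Proposition 3.7.** The construction in Lemma A.4 is valid in any norms. In the proof of Theorem 3.3 it produces an averaging network with $J=L+1$ levels, scalar outputs, and $B'=O(q+L^3N\ln N)$ types in total. If $\mathfrak R$ bounds the left side of Lemma A.3 for realizations in the given spaces, that proof gives (2) with $36\mathfrak R$ in place of $\varepsilon_m$.

We bound $\mathfrak R$ by the classical covering of Lipschitz maps. All values lie in unit balls. For $\delta\le1$, each ball has a $\delta/4$-net of size at most $(9/\delta)^d$. Round the values of a contraction on the domain net to the target net. Two contractions with the same rounding differ by at most $\delta$ on the unit ball. Choosing one contraction per rounding gives a $\delta$-cover whose size has logarithm at most
$$(9/\delta)^d\,d\ln(9/\delta)\le(18/\delta)^{d+1}.$$
Replacing every map by its representative changes each output by at most $J\delta$. The class of outputs is closed under negation, so the bound on subgaussian maxima gives
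$$\mathfrak R\le J\delta+\sqrt{2B'(18/\delta)^{d+1}/m}.$$
With $\delta=\varepsilon/(72J)$ and the stated $m$, this is at most $\varepsilon/36$. ∎

### A.3 Omitted proofs from Section 4

**Proof of Theorem 4.1.** *Size.* Let $V_{L-1}$ consist of $S$ and the draws in the readout row. For $\ell=L-1,\dots,1$, obtain $V_{\ell-1}$ from $V_\ell$ by adding the draws in the rows $(\ell,v)$ with $v\in V_\ell$. The readout depends only on $V_0$, and $|V_0|\le(|S|+m)(m+1)^{L-1}$. Discarding the other nodes does not change the readout, so we analyze the matrices on all of $V$. By rescaling, we may assume the GINs are normalized.

*One row.* Use the empty anchor and put $\gamma=\gamma(0,1)$. Then $\Delta_j(u,\bot)=z_u^{(j)}$ and $D_j(u,\bot)=s_j(u)$. We claim that the exact embeddings $z$ of $G$ satisfy
$$\mathbb E\sup_h\Big\|\sum_u(\tilde W_\ell-W_\ell)(v,u)\,z_u^{(\ell-1)}\Big\|\le4\gamma\,r_\ell(v).\tag{9}$$
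If $r_\ell(v)=0$, all omitted embeddings vanish by Lemma A.1.

Otherwise, put $r_u=2r_\ell(v)\pi_u/W_\ell(v,u)$ for $u\in U$. Then $r_u\ge s_{\ell-1}(u)$. Since $1/(2N)\le\pi_u\le1$, these radii are within a factor $\Lambda$ of each other. The sampled part of the row is the mean of $m$ independent copies of $2r_\ell(v)\,z_u^{(\ell-1)}/r_u$, and it is unbiased. Symmetrization and Lemma A.4 give (9).

*Propagation.* Let $\tilde z$ be the embeddings computed with the matrices $\tilde W_\ell$, and let $\mathrm{err}_\ell(v)=\mathbb E\sup_h\|\tilde z_v^{(\ell)}-z_v^{(\ell)}\|$. Then
$$\|\tilde z_v^{(\ell)}-z_v^{(\ell)}\|\le\sum_u\tilde W_\ell(v,u)\|\tilde z_u^{(\ell-1)}-z_u^{(\ell-1)}\|+\Big\|\sum_u(\tilde W_\ell-W_\ell)(v,u)z_u^{(\ell-1)}\Big\|.$$
The matrix $\tilde W_\ell$ is nonnegative, independent of the earlier layers, and satisfies $\mathbb E\tilde W_\ell\le W_\ell$. Taking suprema and expectations gives, entrywise,
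$$\mathrm{err}_\ell\le W_\ell\,\mathrm{err}_{\ell-1}+4\gamma r_\ell,\qquad\mathrm{err}_0=0.$$

Let $\bar s_\ell$ be the vector $s_\ell$ computed in $G[S]$ and extended by zero. Put $\delta_\ell=s_\ell-\bar s_\ell$. Then $0\le\delta_\ell\le s_\ell$ and
$$\delta_\ell(v)=\sum_{u\text{ kept}}W_\ell(v,u)\delta_{\ell-1}(u)+r_\ell(v).$$
It follows that $r_\ell\le\delta_\ell$ and $W_\ell\delta_{\ell-1}\le\delta_\ell$. By induction, $\mathrm{err}_\ell\le4\gamma\ell\,\delta_\ell$.

Finally, replacing each feature by its norm cannot increase TMD. After this replacement, the GIN with identity layers outputs $s_L(\star)$ on $G$ and $\bar s_L(\star)$ on $G[S]$. By (1), $\delta_L(\star)\le\mathrm{TMD}(G,G[S])$. This proves the theorem with $\varepsilon'_m=4L\gamma$. ∎

**Proof of Corollary 4.2.** The excess loss is at most twice the supremum of the absolute difference between the two training objectives. This is at most $\frac{2M}n\sum_i\sup_h\|h(\tilde G_i)-h(G_i)\|$. Take expectations and apply Theorem 4.1. ∎

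**Proof of (3).** The binomial expansion of $W_1^{L-1}$ shows that $s_L(\star)=\|G\|_{\rm TN}$. On a regular graph with unit-norm features, $s_{L-1}$ is constant. Hence
$$\mathrm{TMD}(G,G[S])\ge\delta_L(\star)\ge r_L(\star)=(1-|S|/N)\,\|G\|_{\rm TN}.\qquad∎$$
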